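# Gap amplification for Gaussian networks with many flows: a bounded gap is as hard as the exact capacity

Claude

*Autonomous unpublished manuscript*

*Abstract*—The capacities of several classes of Gaussian networks are known to within a gap that depends only on the number of nodes. We show that for general multiple-unicast networks this relaxation does not make the problem easier. Adding 17 nodes per flow, to networks whose sources only transmit and whose destinations only receive, magnifies any fixed difference between capacity regions to $(\log \mathrm{SNR})^{1/2-o(1)}$ bits or more.

Hence an algorithm that approximates all capacity regions to within a computable function of the number of nodes can be used to compute them to arbitrary accuracy. A bounded-gap algorithm for one 20-node topology would compute the capacity of the Gaussian relay channel.

It also follows that no local deterministic model has a bounded gap, even on 22 nodes. In such a model all nodes have the same input alphabet, and a received symbol is a function of the incoming gains and symbols. The alphabet and the function may depend on the size of the network and its largest gain.

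For the discrete superposition model we locate the boundary. Its gap is $O(M\log M)$ on $M$-node networks whose paths have at most two links, and is unbounded when three links are allowed.

## I. Introduction

Exact capacities of Gaussian networks are rarely available, so much work has aimed at approximations whose error does not depend on the channel gains. Deterministic models [3] are a principal tool. Anand and Kumar [1] showed that one of them, the discrete superposition model, is a digital interface for a relay network with one flow: its codes can be lifted to the Gaussian network at a bounded loss in rate.

Behind this program lies the expectation that a bounded gap discards the fine details of the noise and leaves a simpler problem. One would then hope to treat arbitrary networks with arbitrary flows in the same way, perhaps with a better deterministic model.

We prove that a bounded gap discards nothing in this generality. We construct an *amplifier*, a fixed arrangement of high-SNR links that can be attached to a flow of a given network. The rates through the amplifier depend on the rate of that flow, and the slope of this dependence grows without bound with the amplifier's SNR (Theorem 3.1). A thousandth of a bit in the original network is thus eventually worth more than any prescribed gap.

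This has two consequences. Approximating the capacity regions of multiple-unicast networks within a bounded gap is algorithmically equivalent to computing them to any accuracy (Theorem 5.1). Also, every local deterministic model has an unbounded gap, whatever its alphabets and channel functions (Theorem 5.2). In the positive direction, we extend the digital interface of [1] to all two-hop networks with any number of flows (Theorem 6.1).

### A. Summary of previous work

Bounded-gap results cover the two-user interference channel [4], [5], relay networks with multicast traffic [3], [6], and broadcast relay networks [7]. Anand and Kumar [2] proved that the discrete superposition model also approximates single-hop interference networks, although the capacity is unknown in both models. For layered two-hop networks, Shomorony and Avestimehr [8] transferred outer bounds from the truncated deterministic model to the Gaussian network. A recent preprint [9] concerns the uncomputability of Gaussian network capacity and how small the gap can be as a function of the network size. We allow any computable function of the size, and we do not use [9].

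Our coding scheme uses the cooperation facilitator of Noorzad, Effros and Langberg [10]. They showed that a helper which knows both messages of a Gaussian multiple-access channel, and sends $\delta$ bits, gains order $\sqrt\delta$ bits for small $\delta$. In that channel even full cooperation gains at most one bit. We need a gain that grows with SNR at a fixed network size, together with a converse of the same order.

The converse is a discrete entropy power inequality. The inequalities of Tao [11] and Wang [12] give half a bit for independent summands. Ours gives half a bit for each of many hidden dimensions and allows dependence. Its proof borrows the doubling idea used by Geng and Nair [13], the fibring argument of Green, Manners and Tao [14], conditionally independent copies as in [15], and the Kaimanovich–Vershik inequality [16]. Packing variables into the digits of one symbol is familiar from interference alignment [17].

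## II. Model

### A. System model

A Gaussian network $\mathcal N$ has $M$ nodes and complex gains $h_{ij}$. Node $j$ receives
$$y_j=\sum_{i\ne j}h_{ij}x_i+z_j, \tag{1}$$
where the noises are independent $\mathcal{CN}(0,1)$. There are $K$ flows with independent uniform messages. Flow $k$ goes from $s_k$ to $t_k$. These $2K$ nodes are distinct, sources have no incoming links, and destinations have no outgoing links. The graph is otherwise arbitrary and may have cycles.

In a code of length $n$, a transmitted symbol may depend on the node's message, its earlier receptions and its private randomness. Every transmitted block satisfies $\|x_i\|^2\le n$. The capacity region $\mathcal C(\mathcal N)$, for vanishing average error probability, is compact, convex and downward closed in $\mathbb R_+^K$. We compare regions by
$$\operatorname{gap}(\mathcal C',\mathcal C):=\inf\{\lambda\ge0:\ (R-\lambda)^+\in\mathcal C\text{ for all }R\in\mathcal C'\}, \tag{2}$$
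where scalars are subtracted from every coordinate. This quantity satisfies the triangle inequality. The gap between two networks means the gap between their capacity regions.

Logarithms are binary, and $\mathrm{SNR}:=\max\{2,\max|h_{ij}|^2\}$. For $\Delta\ge1$, a network has *strength* at most $\Delta$ if $\log(1+(\sum_i|h_{ij}|)^2)\le\Delta$ for every $j$. The cut-set bound then gives $\mathcal C(\mathcal N)\subseteq[0,\Delta]^K$. We write $\Lambda:=\mathbb Z+\imath\mathbb Z$, and $[\cdot]$ truncates real and imaginary parts toward zero. The letter $c$ denotes a positive absolute constant, which may change between occurrences.

We use two standard facts; see [18].

- **(F1)** Operate a network for $n$ steps, with the signal of $s_k$ generated from a variable $w_k$, independently for different $k$. Then $(I(w_k;y_{t_k})/n)_k$ lies in the capacity region. This follows by repeating the operation and using independent random outer codes.
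- **(F2)** An integer random variable $V$ has $H(V)\le\frac12\log(2\pi e(\operatorname{Var}V+\frac1{12}))$. Hence $V\in\Lambda^n$ with $\mathbb E\|V\|^2\le nP$ and $P\ge1$ has $H(V)\le n\log P+cn$.

### B. Deterministic models

In the *discrete superposition model* [1], let $\nu\ge0$ be the least integer such that the real and imaginary parts of all gains have modulus below $2^{\nu+1}$. The real and imaginary parts of an input $x_i'$ lie in $\{0,2^{-\nu},\dots,1-2^{-\nu}\}$, and node $j$ receives
$$y_j'=\sum_i[[h_{ij}]x_i']. \tag{3}$$

More generally, a *local deterministic model* specifies an input alphabet, a cost function on it, and a measurable map $f$. These are common to all nodes, and may depend arbitrarily on $M$ and on the largest gain. Node $j$ receives
$$y_j'=f\big((h_{ij},x_i'):h_{ij}\ne0\big). \tag{4}$$
The expected cost per symbol is at most 1 at every node. Alphabets are arbitrary standard Borel spaces, and nodes may randomize. We need this definition only for real gains. It includes (3), as well as the linear and truncated deterministic models of [3].

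## III. Amplifying a Gaussian network

Fix an integer $D$, and let
$$g:=D^{7D},\qquad L:=2\log g.$$
We describe the amplifier for a flow of $\mathcal N$ with source $s$ and destination $t$. It replaces that flow by eight new flows, named $X,Y,W,U,1,2,3,4$. It has eight new sources, eight new destinations and one new relay $r$. The old terminals $s$ and $t$ become relays.

The sources of flows $X$ and $Y$ are called $a$ and $b$. They have only the links
$$a\to s,\qquad a\to r,\qquad b\to s,\qquad b\to t,$$
each of gain $g^3$. The other six sources transmit $x_W,x_U,x_1,\dots,x_4$ directly to the new destinations. Apart from noise, these destinations receive the following signals.

| Flow | Received signal | Flow | Received signal |
|---|---|---|---|
| $X$ | $g\,x_r$ | $1$ | $g(x_r+x_t+x_1)$ |
| $Y$ | $g\,x_t$ | $2$ | $g(x_r+2x_U+x_2)$ |
| $W$ | $g\,x_W$ | $3$ | $g(x_r-2x_U+x_3)$ |
| $U$ | $g(x_W+x_U)$ | $4$ | $g(x_r+x_W+x_4)$ |

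Attach a separate amplifier to every flow, and call the result $\mathcal N[D]$. It has $M+17K$ nodes and $8K$ flows, and it is again a network in the sense of Sec. II-A. The new gains are integers that depend only on $D$. If $\mathcal N$ has strength at most $D$, then $\mathcal N[D]$ has
$$\log\mathrm{SNR}=42D\log D. \tag{5}$$

Our main result compares two amplified networks.

*Theorem 3.1:* There is an absolute constant $c$ with the following property. Let $\mathcal N$ and $\mathcal N'$ be Gaussian networks with $K$ flows and strength at most $\Delta$. Let $\varepsilon:=\operatorname{gap}(\mathcal N',\mathcal N)$ and $D\ge c\Delta$. Then
$$\operatorname{gap}(\mathcal N'[D],\mathcal N[D])\ \ge\ \frac{\varepsilon\sqrt{D/\Delta}}{c\log D}-c. \tag{6}$$
If $\varepsilon=0$, then $\operatorname{gap}(\mathcal N'[D],\mathcal N[D])\le c$.

For fixed networks with $\varepsilon>0$, the right side of (6) has order $(\log\mathrm{SNR})^{1/2}/(\log\log\mathrm{SNR})^{3/2}$, while the number of nodes stays fixed.

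## IV. Proof of Theorem 3.1

We first describe the mechanism informally. Node $s$ learns the messages of $X$ and $Y$. If it can send $\delta$ bits per symbol to $t$, it can create $\delta$ bits of mutual information between $x_r$ and $x_t$. A correlation $-\rho$ between two Gaussian numbers costs order $\rho^2$ bits of mutual information, and lowers the entropy of their sum by order $\rho$ bits.

A symbol received with gain $g$ has room for $D$ such numbers as its digits. Spreading the $\delta$ bits over the digits therefore removes order $\sqrt{D\delta}$ bits of interference from flow 1. The main task is to show that no code obtains this benefit more cheaply. Flows $W,U,2,3,4$ are included for that purpose.

### A. The proof

*1) The capacity region of the amplified network:* A law of $(X,Y,U,W)\in(\Lambda^n)^4$, for any $n$, is *admissible* if each vector has squared norm at most $ng^2$, and $(X,Y)$, $U$, $W$ are independent. Such a law has finite support. Its *dependence* is $I(X;Y)/n$. Put
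$$V_1=X+Y,\quad V_2=X+2U,\quad V_3=X-2U,\quad V_4=X+W.$$
The *profile* of the law is the vector, indexed by the eight flows,
$$p:=\tfrac1n\big(H(X),\,H(Y|X),\,H(W),\,I(U;W+U),\,nL-H(V_1),\dots,nL-H(V_4)\big).$$
We write $R^{(k)}$ for the eight rates in the $k$-th amplifier.

*Lemma 4.1:* Let $\mathcal N$ have strength at most $\Delta$, and let $D\ge c\Delta$.

(a) If $R\in\mathcal C(\mathcal N[D])$, there are $\delta\in\mathcal C(\mathcal N)$ and admissible laws with dependences at most $\delta_k$ and profiles $p^{(k)}$, such that $R^{(k)}\le p^{(k)}+c$ for all $k$.

(b) For any $\delta\in\mathcal C(\mathcal N)$ and any admissible laws with dependences at most $\delta_k$ and profiles $p^{(k)}$, the rates $R^{(k)}=(p^{(k)}-c)^+$ lie in $\mathcal C(\mathcal N[D])$.

*Proof of (a):* Take a code of length $n$ whose rates are within 1 of $R$, and for which the error terms in Fano's inequality are at most $n$. In one amplifier, set
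$$X=[gx_r],\quad Y=[gx_t],\quad U=[gx_U],\quad W=[gx_W],\quad P_j=[gx_j].$$
The law of $(X,Y,U,W)$ is admissible.

Each new destination receives $y=\ell+e+z$. Here $\ell$ is the corresponding one of $X$, $Y$, $W$, $W+U$, $V_j+P_j$, and the entries of $e$ have modulus at most $4\sqrt2$. The noise $z$ is independent of $\ell$, $e$ and the desired message $w$. Hence
$$I(w;y)\le I(w;\ell)+h(e+z)-h(z)\le I(w;\ell)+cn.$$
For flows $X$, $W$ and $U$, the term $I(w;\ell)$ is at most $H(X)$, $H(W)$ and $I(U;W+U)$, respectively. The message of flow $Y$ is independent of $X$, so $I(w;Y)\le I(w;Y|X)\le H(Y|X)$. For flow $j$, (F2) gives
$$I(w;\ell)\le H(V_j+P_j)-H(V_j)\le nL-H(V_j)+cn.$$
This proves the rate bounds.

Let $\tilde y_t:=y_t-g^3x_b$, which is what $t$ would receive in $\mathcal N$. The variables $X\to x_a\to(\tilde y_t,x_b)\to Y$ form a Markov chain, and so do $(x_a,x_b)\to x_s\to\tilde y_t$. Since $x_a$ and $x_b$ are independent,
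$$I(X;Y)\le I(x_a;\tilde y_t|x_b)\le I(x_a,x_b;\tilde y_t)\le I(x_s;\tilde y_t)=:n\delta_k.$$
The signals $x_{s_1},\dots,x_{s_K}$ are independent, because each $s_k$ hears only two sources of its own amplifier. So $\delta\in\mathcal C(\mathcal N)$ by (F1).

*Proof of (b):* We may concatenate many independent copies of a law and append a zero coordinate. This lowers a positive dependence and changes the profile by less than 1. Hence we may assume that each dependence is either zero or strictly below $\delta_k$. In the first case let $\delta_k^\circ=0$. In the second, choose $\delta_k^\circ<\delta_k$ exceeding the dependence by less than 1. The vector $\delta^\circ$ is achievable in $\mathcal N$.

Treat elements of $\Lambda^n$ as letters, and draw i.i.d. codebooks for $X,Y,U,W$ from their marginal laws. Each message of flow $Y$ gets a list of codewords of rate $\delta_k^\circ$. Flows $1,\dots,4$ use i.i.d. $\mathcal{CN}(0,\frac12)$ codebooks. A node stays silent in the vanishingly rare event that its codeword exceeds the energy limit. The following three stages are pipelined over many blocks, with fresh codebooks in each block.

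First, $a$ and $b$ send their messages with $\mathcal{CN}(0,\frac12)$ codebooks. By (F2), each rate is at most $2\log g+c$. Nodes $r$ and $s$ can decode, since their channels support any rates with sum below $6\log g-c$. At $t$, the signal from $\mathcal N$ plus the noise has energy at most $4g^2$ per symbol with high probability. An incorrect codeword of length $N$ lies this close to the received block with probability at most $(c/g^4)^N$. So $t$ decodes the codeword of $b$ and subtracts it.

Second, $s$ finds a codeword in the list of the $Y$ message that is jointly typical with the $X$ codeword. One exists with high probability by the covering lemma [18], or by the law of large numbers if the dependence is zero. Node $s$ sends its index to $t$ through $\mathcal N$.

Third, $r$, $t$ and the sources of $U$ and $W$ send their codewords divided by $g$. Flows $1,\dots,4$ send their Gaussian codewords. Each destination applies a threshold test to the information density of its own one-letter channel. The four discrete codewords are jointly typical, and the Gaussian codewords and noises are independent of them. So the correct codeword passes, by the law of large numbers. Codewords of other messages are independent of the received block. Decoding therefore succeeds whenever the codebook rate is below the mutual information per channel use.

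For $V\in\Lambda^n$, rounding $V+z$ and applying (F2) gives $H(V|V+z)\le cn$. Thus flows $X,W,U$ attain their profile coordinates up to $c$. Flow $Y$ attains $H(Y)/n-\delta_k^\circ-c$, which is at least $H(Y|X)/n-c-1$. Finally,
$$I(x_j;gx_j+V_j+z)\ge h(gx_j+z)-h(z)-H(V_j)\ge nL-n-H(V_j).\qquad\blacksquare$$

*2) An entropy inequality for dependent summands:*

*Lemma 4.2:* Let $(X,Y)$, $U$, $W$ be independent, where all four variables are finitely supported in a torsion-free abelian group. Define
$$\begin{aligned}
\sigma&:=H(X+Y)-\tfrac12H(X)-\tfrac12H(Y), & \iota&:=I(X;Y),\\
\alpha&:=H(X+W)-H(W), & J&:=I(U;W+U),\\
\beta&:=H(X+2U)+H(X-2U)-2H(X).
\end{aligned}$$
Then, for every integer $q\ge1$,
$$\sigma\ \ge\ \tfrac12(1-2^{-q})J-\tfrac q4\alpha-\tfrac12\beta-5\cdot2^q\iota. \tag{7}$$

*Proof:* Draw $X_1$ with the law of $X$. Given $X_1$, draw $Y_1,Y_2$ independently from the conditional law of $Y$. Let $X_2$ be a conditionally independent copy of $X_1$ given $(Y_1,Y_2)$. Keep $U$ and $W$ independent of these variables. All four pairs $(X_i,Y_j)$ have the law of $(X,Y)$, and
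$$H(X_1,X_2,Y_1,Y_2)=2H(X_1,Y_1,Y_2)-H(Y_1,Y_2)\ge2H(X)+2H(Y)-4\iota. \tag{8}$$
In particular, $I(X_1;X_2)$ and $I(X_1,X_2;Y_1,Y_2)$ are at most $4\iota$.

Put
$$S=X_1+X_2,\quad T=Y_1+Y_2,\quad A_1=X_1+Y_1,\quad A_2=X_1+Y_2.$$
Let $\sigma',\iota',\alpha',\beta'$ be the quantities of the lemma for $(S,T)$ in place of $(X,Y)$.

Both $A_i$ and $S+T-A_i$ have the law of $X+Y$. Therefore
$$2H(X+Y)\ge H(A_i,S+T)\ge H(S+T)+H(A_i|S,T),\qquad i=1,2. \tag{9}$$
We have $A_1+A_2-T=2X_1$. Since the group is torsion-free, $(A_1,A_2,S,T)$ determines $(X_1,X_2,Y_1,Y_2)$. By (8),
$$H(A_1,A_2|S,T)\ge2H(X)+2H(Y)-4\iota-H(S)-H(T).$$
Adding the two inequalities in (9) now gives
$$4\sigma\ge2\sigma'+I(A_1;A_2|S,T)-4\iota. \tag{10}$$

We bound the mutual information in (10) by shifting $A_1$. The tuple $(A_1+2U,A_2,S,T)$ determines $X_1+U$. Hence
$$\begin{aligned}
I(U;X+U)&\le H(A_1+2U|A_2,S,T)-H(A_1|A_2,S,T)\\
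&\le I(U;A_1+2U,S,T)+I(A_1;A_2|S,T).
\end{aligned}$$
The tuple $(A_1+2U,S,T)$ is a function of $(X_1+2U,X_2-2U,Y_1,Y_2)$. By subadditivity and (8), its mutual information with $U$ is at most $\beta+4\iota$. On the other side, data processing gives
$$I(U;X+U)\ge H(X+W+U)-H(X+W)\ge H(W+U)-H(X+W)=J-\alpha.$$
Substituting these bounds in (10), we obtain
$$\sigma\ge\tfrac12\sigma'+\tfrac14(J-\alpha-\beta)-2\iota. \tag{11}$$

Next we show that
$$\iota'\le4\iota,\qquad\alpha'\le2\alpha+4\iota,\qquad\beta'\le\beta+8\iota. \tag{12}$$
The first bound follows from (8). The second follows from
$$\begin{aligned}
H(S+W)&=H(X_1+W|X_2)+I(X_2;S+W)\\
&\le H(X+W)+I(X_2;X_1)+I(X_2;X_2+W|X_1)\\
&\le H(W)+2\alpha+4\iota.
\end{aligned}$$
For the third, add the following inequality over both signs:
$$H(S\pm2U)-H(S)\le I(U;X_1\pm2U,X_2)\le H(X\pm2U)-H(X)+4\iota.$$

Now repeat the construction, and use the subscript $j$ for the quantities after $j$ steps. Induction on (12) gives
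$$\iota_j\le4^j\iota,\qquad\alpha_j\le2^j\alpha+2\cdot4^j\iota,\qquad\beta_j\le\beta+3\cdot4^j\iota.$$
Also $\sigma_q\ge-\iota_q$, because the entropy of a sum is at least the conditional entropy of either summand given the other. Applying (11) $q$ times yields
$$\sigma\ge-2^q\iota+\sum_{j=0}^{q-1}2^{-j}\Big(\frac{J-2^j\alpha-\beta}{4}-\frac{13}{4}\,4^j\iota\Big).$$
Since $\beta\ge0$, this implies (7). $\blacksquare$

*3) The value of dependence:* For an integer $q\ge1$, define
$$\phi(p):=\tfrac32p_X+\tfrac12p_Y+\tfrac q4p_W+\tfrac12(1-2^{-q})p_U+(p_1-L)+\tfrac12(p_2+p_3-2L)+\tfrac q4(p_4-L).$$
The coefficients of $p$ are positive, and their sum $\omega$ is at most $5+q/2$. For the profile of an admissible law,
$$n\phi(p)=-\sigma-\tfrac12\iota+\tfrac12(1-2^{-q})J-\tfrac q4\alpha-\tfrac12\beta. \tag{13}$$
Let $F(\delta)$ be the supremum of $\phi(p)$ over all admissible laws of dependence at most $\delta$. Lemma 4.2 gives
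$$0\le F(\delta)\le5\cdot2^q\delta, \tag{14}$$
where the lower bound comes from constant variables.

The function $F$ is nondecreasing. Given laws of lengths $n_1$ and $n_2$, concatenate $n_2$ independent copies of the first with $n_1$ of the second. This averages their profiles and their dependences. So $F$ is midpoint concave and, being nondecreasing, concave on $[0,\infty)$.

*4) Correlating the digits:*

*Lemma 4.3:* If $D\ge9$ and $0\le\delta\le D/4$, then
$$F(\delta)\ge\tfrac12\sqrt{D\delta}-2^{-q-1}D-cq. \tag{15}$$

*Proof:* We first construct one digit. Let $\rho=\sqrt{\delta/D}\le\frac12$. Let $\xi,\zeta$ be centered jointly Gaussian real variables with standard deviation $D$ and correlation $-\rho$. Independently, let $\chi$ be centered Gaussian with standard deviation $D^2$, and let $U$ be uniform on $\{0,1\}$. Set
$$X=2\lfloor\xi\rfloor,\qquad Y=2\lfloor\zeta\rfloor,\qquad W=2\lfloor\chi\rfloor.$$
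Then $I(X;Y)\le-\frac12\log(1-\rho^2)\le\rho^2$. The parity of $W+U$ reveals $U$, so $J=1$.

Put $h_0=\frac12\log(2\pi eD^2)$. The entropy of the integer part of a real variable is at least its differential entropy. Hence
$$H(X)\ge h_0,\qquad H(Y|X)\ge H(Y|\xi)\ge h_0+\tfrac12\log(1-\rho^2),\qquad H(W)\ge h_0+\log D.$$
A fractional part has standard deviation at most $\frac12$. Applying (F2) to half of each of the following variables gives
$$\begin{aligned}
H(X+Y)&\le h_0+\tfrac12+\tfrac12\log(1-\rho)+c/D,\\
H(X\pm2U)&\le h_0+c/D,\\
H(X+W)&\le h_0+\log D+c/D.
\end{aligned}$$
So the right side of (13), for this digit, is at least
$$\tfrac14\log\frac{1+\rho}{1-\rho}-2^{-q-1}-\frac{cq}D\ \ge\ \frac\rho2-2^{-q-1}-\frac{cq}D. \tag{16}$$

Next replace each of $X,Y,W$ by zero when its modulus exceeds $2D^6$. Their second moments are at most $cD^4$, so each removed part has mean modulus at most $c/D^2$. Each removed part then has entropy at most $c/D$, because the geometric law maximizes entropy on the nonnegative integers for a given mean. Thus every entropy above changes by at most $c/D$, and (16) remains valid. The value of $J$ is unchanged, and $I(X;Y)$ does not increase.

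Take $D$ independent copies of these variables, and pack each vector of digits into one integer by the additive map
$$(v_0,\dots,v_{D-1})\mapsto\sum_iv_iD^{7i}.$$
The digits of all the variables and sums involved have modulus at most $4D^6<D^7/2$. The map is injective on such vectors, so all entropies are multiplied by $D$. The packed $X,Y,U,W$ have modulus at most $g$. They form an admissible law with $n=1$ and dependence at most $D\rho^2=\delta$. Multiplying (16) by $D$ gives (15). $\blacksquare$

*5) Comparing the two networks:* Choose $q$ with $\sqrt{D/\Delta}\le2^q<2\sqrt{D/\Delta}$. When $D\ge c\Delta$ for a large enough $c$, (14) and (15) give
$$F(\Delta)\le10\sqrt{D\Delta},\qquad F(625\Delta)\ge12\sqrt{D\Delta}-cq\ge11\sqrt{D\Delta}.$$
By concavity, every slope of $F$ on $[0,\Delta]$ is at least its average slope on $[\Delta,625\Delta]$. Hence
$$F(v)-F(u)\ge\frac{v-u}{625}\sqrt{D/\Delta}\qquad\text{for }0\le u\le v\le\Delta. \tag{17}$$

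Suppose $\varepsilon>0$. By compactness and (2), there is $\delta'\in\mathcal C(\mathcal N')$ such that every $\delta\in\mathcal C(\mathcal N)$ has a coordinate with $\delta_k\le\delta_k'-\varepsilon$. For each $k$, choose an admissible law of dependence at most $\delta_k'$ whose profile satisfies $\phi(p'^{(k)})\ge F(\delta_k')-1$. Let $R'\in\mathcal C(\mathcal N'[D])$ be the rate vector that Lemma 4.1(b) provides.

Suppose that $(R'-\lambda)^+\in\mathcal C(\mathcal N[D])$. Lemma 4.1(a) gives $\delta\in\mathcal C(\mathcal N)$ and profiles $p^{(k)}$ with $p'^{(k)}\le p^{(k)}+\lambda+c$. Applying $\phi$, we get
$$F(\delta_k')-1\le F(\delta_k)+\omega(\lambda+c)\qquad\text{for every }k.$$
Choose $k$ with $\delta_k\le\delta_k'-\varepsilon$. Then (17) and $\omega\le c\log D$ give (6).

If $\varepsilon=0$, then $\mathcal C(\mathcal N')\subseteq\mathcal C(\mathcal N)$. Applying Lemma 4.1(a) to $\mathcal N'$ and then Lemma 4.1(b) to $\mathcal N$ shows that the amplified gap is at most $c$. This proves Theorem 3.1. $\blacksquare$

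## V. Consequences for capacity approximation

### A. Exact capacity from approximate capacity

An algorithm *approximates* $\mathcal C(\mathcal N)$ *within* $\Gamma$ if it outputs finitely many rational rate vectors whose downward closure has gap at most $\Gamma$ to $\mathcal C(\mathcal N)$, in both directions. Its input is a network whose gains have rational real and imaginary parts.

*Theorem 5.1:* Let $\gamma$ be a computable function and let $0\le\theta<\frac12$. Suppose an algorithm approximates the capacity region of every $M$-node Gaussian network within $\gamma(M)(\log\mathrm{SNR})^\theta$. Then another algorithm approximates the capacity region of every Gaussian network within any given $\varepsilon>0$.

For an input of strength at most $\Delta$, it calls the first algorithm only on networks with $M+17K$ nodes, whose $\log\mathrm{SNR}$ is polynomial in $\Delta$, $\gamma(M+17K)$ and $1/\varepsilon$.

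*Proof:* Let $R\in[0,\Delta]^K$ be rational. Form a reference network $\mathcal N_R$ from $K$ disjoint links with rational gains, the $k$-th having capacity between $R_k-\varepsilon/2$ and $R_k$. Pad it with isolated nodes to size $M$.

If $R\in\mathcal C(\mathcal N)$, then $\operatorname{gap}(\mathcal N_R,\mathcal N)=0$. If $(R-\varepsilon)^+\notin\mathcal C(\mathcal N)$, this gap is at least $\varepsilon/2$. By Theorem 3.1, $\operatorname{gap}(\mathcal N_R[D],\mathcal N[D])$ is at most $c$ in the first case, and at least $\varepsilon\sqrt{D/\Delta}/(c\log D)-c$ in the second.

The gap between the downward closures of two finite sets is computable. By (5), two calls to the given algorithm therefore determine the amplified gap to within
$$2\gamma(M+17K)(42D\log D)^\theta.$$
Since $\theta<\frac12$, a polynomially large $D$ separates the two cases. Run this test on a grid of mesh $\varepsilon$, and output the points at which it reports the first case. $\blacksquare$

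For the three-node relay channel, both amplified networks in this proof belong to one 20-node topology, with some gains allowed to be zero. A bounded-gap algorithm for that topology alone would compute the capacity of the Gaussian relay channel. In the same way, one 38-node topology would give the capacity region of the two-user Gaussian interference channel.

The conclusion also covers networks whose sources listen or whose destinations transmit. Attach a new source to each old source, and a new destination to each old destination, by links of gain $B$. The region cannot grow, because the old terminals can simulate the new nodes. It shrinks by a factor of at most $1+2K\Delta/\log(1+B^2)$, because the new links can be used in turn while all other nodes are silent. So it suffices to take $B$ large.

### B. Local deterministic models

Two receivers that hear a transmitter through equal gains get independent noises in a Gaussian network. In a local deterministic model they get identical symbols. We amplify this difference.

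*Theorem 5.2:* For every local deterministic model, there is a sequence of acyclic Gaussian networks with 22 nodes, 8 flows, integer gains and $\mathrm{SNR}\to\infty$, on which the gap between the Gaussian and deterministic capacity regions, in at least one direction, is at least
$$\frac{(\log\mathrm{SNR})^{1/2}}{c\,(\log\log\mathrm{SNR})^{3/2}}.$$

*Proof:* For $m\in\{1,2\}$, let $\mathcal N_m$ have nodes $s,v_0,v_1,v_2,t$. The link $s\to v_0$ has gain $m$. The links $v_0\to v_1$ and $v_0\to v_2$ have gain 1. The links $v_1\to t$ and $v_2\to t$ have gain 2.

The first link limits the capacity of $\mathcal N_1$ to one bit. In $\mathcal N_2$, let $v_0$ decode and forward, and let $v_1,v_2$ forward their receptions divided by $\sqrt2$. Node $t$ sees signal power 8 and noise power 5, so the capacity is at least $\log(13/5)>4/3$. For large $D$, Theorem 3.1 gives
$$\operatorname{gap}(\mathcal N_2[D],\mathcal N_1[D])\ge\frac{\sqrt D}{c\log D}. \tag{18}$$

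Let $\mathcal D_m$ be the deterministic model of $\mathcal N_m[D]$. The two networks have the same size and the same largest gain, so $\mathcal D_1$ and $\mathcal D_2$ differ only in the output at $v_0$. We claim that $\mathcal C(\mathcal D_2)\subseteq\mathcal C(\mathcal D_1)$.

Take a code for $\mathcal D_2$ and prepend one idle step. Let $f_1$ be the output map of a node with a single incoming link of gain 1. In $\mathcal D_1$, node $s$ internally simulates its old encoder, its old link and node $v_0$. It thereby knows, one step in advance, the symbol $u$ that $v_0$ would send. It transmits $u$, and $v_0$ observes $f_1(u)$.

In the next step, $v_0$ sends a symbol $u'$ drawn from the conditional law of $u$ given $f_1(u)$. Almost surely $f_1(u')=f_1(u)$, so $v_1$ and $v_2$ receive exactly what they did before. Since $u'$ has the law of $u$, both $s$ and $v_0$ meet the cost constraint, with idle steps filled by a symbol of cost at most 1. This proves the claim.

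The claim and the triangle inequality show that the left side of (18) is at most
$$\operatorname{gap}(\mathcal N_2[D],\mathcal D_2)+\operatorname{gap}(\mathcal D_1,\mathcal N_1[D]).$$
The theorem now follows from (5). $\blacksquare$

## VI. Two-hop networks

Amplifying a single link produces paths of three links. For shorter paths, the digital interface of [1] extends to any number of flows.

*Theorem 6.1:* If every directed path in an $M$-node Gaussian network has at most two links, then the gap between the network and its discrete superposition model is at most $cM\log M$ in both directions. For 19-node networks whose paths have at most three links, the gap is unbounded in at least one direction.

*Proof:* For the second assertion, amplify a single link of gain $2$, and one of gain $5/2$. The two amplified networks have the same superposition model. By (6), the gap between them is unbounded as $D\to\infty$.

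For the first assertion, call a node *initial* if it has no incoming links, and *middle* if it has both incoming and outgoing links. A middle node hears only initial nodes, and is heard only by nodes without outgoing links. Write $\kappa=cM\log M$.

In each direction we define a variable $Q_i$ at every initial node, such that the tuples consisting of a node's message, signal and $Q_i$ are independent across these nodes. They remain independent given $Q=(Q_i)_i$. For a fixed value of $Q$, all nodes may be designed with that value in hand. By (F1) and convexity, the mutual informations conditioned on $Q$ then give a point of the capacity region. For message $w_k$ and any output $y$, conditioning costs little:
$$I(w_k;y|Q)\ge I(w_k;y)-I(w_k;Q_{s_k}). \tag{19}$$
This is the pruning of [1], carried out separately at each source.

*1) From the Gaussian network to the superposition model:* Take a reliable code of length $n$. Write each signal as $x_i=m_i+x_i'+e_i$, where $m_i\in\Lambda^n$, $x_i'$ is a superposition input, and the real and imaginary parts of $e_i$ lie in $[0,2^{-\nu})$. The entries of
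$$v_{ij}:=h_{ij}(x_i-m_i)-[[h_{ij}]x_i']$$
have modulus at most 8. Split each noise $z_j$ into independent Gaussian parts $z_{ij}$ of equal variance, one per incoming link. Then
$$y_j=y_j'+\sum_i\big(h_{ij}m_i+v_{ij}+z_{ij}\big), \tag{20}$$
and
$$H(m_i)\le cn,\qquad h(v_{ij}+z_{ij})-h(z_{ij})\le n\log(1+64M). \tag{21}$$

For initial $i$, let $Q_i=(m_i,(v_{ij}+z_{ij})_j)$. By (21), $I(w_k;Q_{s_k})\le\kappa n$. Given $Q$, a middle node $j$ of the superposition network recovers $y_j$ causally from (20). It computes $x_j$ and transmits $x_j'$.

At a destination $t$, the signal $y_t$ is determined by $y_t'$, $Q$ and the pairs $(m_i,v_{it}+z_{it})$ for middle nodes $i$. The noises $z_{it}$ in these pairs are independent of the messages, the transmitted signals and $Q$. So (21) gives $I(w_k;y_t|Q)\le I(w_k;y_t'|Q)+\kappa n$. With (19) and Fano's inequality, each rate falls by at most $2\kappa$.

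*2) From the superposition model to the Gaussian network:* Take a reliable code of length $n$, and interleave $N$ independent uses of it as in [1]. In each of $n$ rounds, a node sends one symbol from every use, divided by $\sqrt2$ to meet the power constraint.

Let $E$ be the set of vectors in $\Lambda^N$ of norm at most $(4M+4)\sqrt N$. A volume bound gives $|E|\le(cM)^{2N}$. Suppose that all transmissions in a round are correct. Each term $h_{ij}x_i'-[[h_{ij}]x_i']$ has entries of modulus at most 4. So rounding $\sqrt2y_j$ gives a vector in $y_j'+E$, with probability tending to one as $N\to\infty$.

Choose a prime $P$ between $|E|^2$ and $2|E|^2$. By a union bound over pairs, some homomorphism $\psi:\Lambda^N\to\mathbb Z/P\mathbb Z$ is injective on $E$. For initial $i$, let $Q_i$ list the values $\psi([[h_{ij}]x_i'])$ for all $j$ and all rounds. Then $H(Q_i)\le\kappa nN$.

Given $Q$, a middle node knows $\psi(y_j')$ by additivity. It therefore recovers $y_j'$ at the end of each round, and continues with the original code. The probability of any failure tends to zero. At a destination, the set $E$ and Fano's inequality give $H(y_t'|y_t)\le n\log|E|+o(N)$. Together with (19), this shows that each rate again falls by at most $2\kappa$. $\blacksquare$

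## VII. Concluding remarks

The bounded-gap theory of general multiple-unicast Gaussian networks contains their exact theory. Any general method with a gain-independent error must therefore resolve arbitrarily small differences in the capacity of subnetworks.

Theorem 5.1 is a reduction, and does not by itself show that either problem is uncomputable. We have not determined whether the exponent $\frac12$ is the largest possible, or whether fewer than eight flows suffice for amplification.
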